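# Weisfeiler and Leman Go Quantile: The Complete Hierarchy of Spectral Pre-Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral WL runs the Weisfeiler-Leman (WL) test from a pre-coloring made of the diagonal of the heat kernel and a few quantiles of its rows, sampled at a few times. We determine exactly how its expressive power depends on these choices. For algebraic sample times, one configuration is at least as expressive as another if and only if it contains every (time, quantile) pair of the other. The spectral hierarchy is therefore infinite in both parameters, although it lies entirely below 3-WL. On $n$-vertex graphs, exhausting the power of a single quantile takes $2^{\Omega(n)}$ time samples, and matching the whole row takes $\Theta(n)$ quantiles even when all times are available. In contrast, an explicit pre-coloring with two real entries is strictly more expressive than every finite configuration.

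## 1 Introduction

Message Passing Graph Neural Networks (MPGNNs) distinguish no more graphs than the 1-WL test [2, 3]. A common remedy is to keep the network and enrich its input with precomputed node features. The relevant bound is then 1-WL started from the corresponding pre-coloring.

Feldman et al. [1] studied two families of pre-colorings. The combinatorial family consists of the diagonal colorings of $k$-WL, and they proved that it gives an infinite hierarchy. The spectral family is the one they use in practice. It records, at several times, the heat that remains at a vertex and several quantiles of the heat that has reached the other vertices. They proved that it improves on 1-WL, and they tuned the times and quantiles experimentally.

This leaves a natural question. *Does the spectral family also go infinite, and which of its times and quantiles are redundant?* An example in [1] shows that the maximum quantile can refine the pre-coloring, but 1-WL already distinguishes the two graphs in that example. Later theory [5–8] treats complete rows of spectral matrices, so it does not compare different selections from a row.

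There is reason to expect much redundancy. A single entry of the heat kernel at time 1 determines that entry at all times. A quantile, however, may select different entries at different times. We show that this selection can be controlled with exponential precision.

**Contributions.**

- We construct pairs of graphs whose difference is visible to one prescribed quantile, and only in an exponentially short prescribed time window.
- We deduce the exact order of expressive power among the configurations of Spectral WL.
- We prove an exponential lower bound on the number of time samples and a tight linear bound on the number of quantiles.
- We give a two-entry pre-coloring that lies strictly above the whole hierarchy.

## 2 Preliminaries

**Pre-colorings.** Graphs are finite, simple and unweighted, with $n\ge2$ vertices. A coloring $C$ *refines* $C'$ if $C(u)=C(v)$ implies $C'(u)=C'(v)$, also for vertices of different graphs. One test is *at least as expressive* as another if it distinguishes every pair that the other does. Refining an equivariant pre-coloring cannot make 1-WL less expressive [1, Theorem 1]. As in the theorems of [1], real-valued colors are compared exactly.

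**Heat kernel.** For a graph with combinatorial Laplacian $L$, the heat kernel is $H_t=e^{-tL}$. Let
$$h_{t,1}(u)\le\dots\le h_{t,n-1}(u)$$
be the off-diagonal entries of row $u$. We call this list the *sorted row*, and the second subscript the *rank*. The quantile of *level* $\alpha\in[0,1]$ is
$$q_{t,\alpha}(u)=h_{t,\,1+\lfloor\alpha(n-2)\rfloor}(u).$$
Levels 0 and 1 give the minimum and the maximum. We write $J$ for an all-ones matrix.

**Spectral WL.** Let $T$ be a nonempty set of positive times and $Q$ a possibly empty set of levels. The test $\mathrm{SWL}(T,Q)$ is 1-WL pre-colored with $H_t(u,u)$ and $q_{t,\alpha}(u)$ for all $t\in T$ and $\alpha\in Q$. The sampling grids reported in [1] consist of rational powers of 10, which are algebraic.

**Lindemann–Weierstrass theorem.** If $\mu_1,\dots,\mu_r$ are distinct algebraic numbers, then $e^{\mu_1},\dots,e^{\mu_r}$ are linearly independent over the algebraic numbers [15, Theorem 1.4].

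## 3 Expressive power of Spectral WL

With no quantiles, or with all of them, additional times are useless. The argument is the one used by Ballini and Deniskin [11] for subgraph centrality.

**Theorem 1.** *Let $t_0>0$ be algebraic. The value $H_{t_0}(u,u)$ determines $H_t(u,u)$ for all $t$. The sorted row at time $t_0$ determines the sorted row at all times.*

Our main construction shows that individual quantiles behave very differently.

**Theorem 2.** *Fix $\tau>0$, a level $\alpha$ and a finite set $Q$ of levels. There is a constant $C$ with the following property. For every integer $k\ge7$, every $t_0\in[\tau,k]$ and every $n\ge Ck^2/t_0$, there are two connected $n$-vertex graphs whose histograms of $q_{t_0,\alpha}$ differ, but which 1-WL does not distinguish when pre-colored with all of the following:*

- *$H_t(u,u)$ for all $t>0$;*
- *$q_{t,\beta}(u)$ for all $\beta\in Q\setminus\{\alpha\}$ and all $t\ge\tau$;*
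- *$q_{t,\alpha}(u)$ for all $t\ge\tau$ with $|t-t_0|\ge2^{-k}$.*

Proof outline (details in Appendix A.2):

1. We encode binary expansions in a sparse integer matrix. In one row of its exponential, a chosen entry is largest only at times very close to $t_0$.
2. We realize this matrix by two graphs. Their heat kernels differ only in the positions that represent the chosen entry. This settles levels 0 and 1.
3. We add vertices that move the minimum to level $\alpha$ and fill the other interior levels with uninformative values.

**Theorem 3.** *Let $T,T'$ be nonempty finite sets of positive algebraic numbers, and let $Q,Q'$ be finite sets of levels. Then $\mathrm{SWL}(T',Q')$ is at least as expressive as $\mathrm{SWL}(T,Q)$ if and only if*
$$T\times Q\subseteq T'\times Q'.$$

Thus every new quantile strictly increases the expressive power. Once a quantile is present, so does every new time.

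**Example 1.** The real-data experiments of [1] choose between two features of length ten: ten times without quantiles, and five times with the maximum. On algebraic grids, the first is exactly as expressive as any one of its entries, and the second is strictly more expressive.

## 4 Size of spectral pre-colorings

**Number of times.** For graphs of a fixed size, finitely many samples capture everything that a quantile reveals over time. Their number is necessarily large.

**Theorem 4.** *Fix a level $\alpha$ and $\tau>0$. Let $T\subseteq[\tau,\infty)$. If $\mathrm{SWL}(T,\{\alpha\})$ is as expressive as $\mathrm{SWL}([\tau,\infty),\{\alpha\})$ on connected $n$-vertex graphs, then $|T|\ge2^{\Omega(n)}$. If $[\tau,\infty)$ is replaced by a fixed interval $[\tau,\tau']$ with $\tau'>\tau$, then $|T|\ge2^{\Omega(\sqrt n)}$.*

The proof also gives a strictly increasing chain of $2^{\Omega(n)}$ spectral tests on $n$-vertex graphs. The combinatorial hierarchy has at most $n$ steps on these graphs.

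**Number of quantiles.** By Theorem 1, $n-1$ ranks at one time capture all quantiles at all times. This is optimal up to a constant factor, even if the ranks may depend on $n$.

**Theorem 5.** *Let $R$ be a set of fewer than $\lfloor(n-1)/48\rfloor$ ranks. There are two connected $n$-vertex graphs whose histograms of sorted rows differ at every $t>0$, but which 1-WL does not distinguish when pre-colored with $H_t(u,u)$ and $h_{t,r}(u)$ for all $t>0$ and $r\in R$.*

Proof outline (details in Appendix A.5):

1. We join two cliques by one of two small bipartite graphs.
2. A comparison argument confines the differences to 24 consecutive ranks at all times. We choose the clique size so that these ranks avoid $R$.

**A two-entry pre-coloring.** These lower bounds come from selecting entries. Aggregating the entries avoids them. Put $\zeta=e^{-\sqrt[3]2}$.

**Theorem 6.** *The pre-coloring*
$$u\mapsto\Big(H_1(u,u),\ \sum_{v\ne u}\log\big(\zeta+H_1(u,v)\big)\Big)$$
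*determines the diagonal entry and the sorted row at all times. With it, 1-WL is strictly more expressive than $\mathrm{SWL}(T,Q)$ for all finite $T$ and $Q$.*

## 5 Related works

**Spectral invariants and WL.** Fürer [4] introduced invariants built from the entries of eigenprojections. The diagonal entry and the sorted row together form the Laplacian version of the vertex color in his weak invariant. Rattan and Seppelt [5] and Zhang, Zhao and Maron [7] placed such invariants strictly below 3-WL, in the numbering of [1]. That upper bound covers all the spectral tests considered here.

Arvind et al. [6] and Gai et al. [8] studied the hierarchy obtained by iterating refinement over complete rows. Our hierarchy lies below a single complete-row pre-coloring followed by 1-WL. Recent work also treats graphs with simple spectrum [9] and heat kernel signatures for vertex orbits [10]. To our knowledge, no earlier result compares tests with different row quantiles.

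**Techniques.** Theorem 1 is an adaptation of [11]. Our pairs of graphs differ by complementing half-dense bipartite pieces, in the tradition of Godsil–McKay switching [12]. It is known that one generically chosen real number can encode a multiset over a countable alphabet [13, 14]. Theorem 6 gives an explicit choice for heat kernels.

## 6 Discussion

Spectral WL has exactly one kind of redundancy: repeated sampling of the diagonal. Every (time, quantile) pair contributes information that no finite collection of the others supplies, even after message passing.

These are results about exact expressive power. The differences in Theorem 2 are exponentially small, and Theorems 1 and 6 give no guarantee at fixed precision. Several diagonal samples may therefore still help a trained network.

The exponent in Theorem 4 remains open. For each pair of $n$-vertex graphs, fewer than $2n$ times induce the same partition of their vertices as all times do. Hence $2^{O(n^2)}$ samples suffice.

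## A Proofs

We begin with the tools shared by Theorems 2 and 5.

**Complements and cones.** If $F$ has $n$ vertices, its complement has Laplacian $nI-J-L(F)$, and hence heat kernel
$$J/n+e^{-nt}\big(e^{tL(F)}-J/n\big).\tag{1}$$

The *cone* over an $(n-1)$-vertex graph $F$ adds one vertex adjacent to all others. Its Laplacian acts as $L(F)+I$ on the zero-sum vectors supported on $F$, and has eigenvalues $0$ and $n$ on their orthogonal complement. The off-diagonal entries of the new row therefore equal $(1-e^{-nt})/n$. For $u,v$ in $F$,
$$H_t(u,v)=\frac{1-e^{-nt}}n+e^{-t}\big(H^F_t(u,v)-\mu_t\big),\qquad \mu_t=\frac{1-e^{-(n-1)t}}{n-1}.\tag{2}$$
So coning inserts $\mu_t$ into each old row and then applies an increasing affine map.

**Twisted pairs.** Let $\Omega=\{1,2,3\}\times\{1,2,3,4\}$. Set $M^+(i,j)=1$ if $i,j\in\Omega$ agree in at least one coordinate, and $0$ otherwise. Put $M^-=J-M^+$. Both matrices are symmetric with row sums 6, and their spectral decompositions are
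$$M^\pm=6E_0\pm(3E_1+2E_2-E_3).$$
The projections are as follows:

- $12E_0=J$.
- $12E_1(i,j)$ is $2$ if the first coordinates agree, and $-1$ otherwise.
- $12E_2(i,j)$ is $3$ if the second coordinates agree, and $-1$ otherwise.
- $12E_3(i,j)$ is the product of the previous two numbers.

Let $A$ and $P$ be the adjacency matrices of two edge-disjoint graphs on a set $X$, with $P$ bipartite. We call their edges *ordinary* and *special*, respectively. The *twisted pair* $F^\pm$ has vertex set $X\times\Omega$ and adjacency matrices
$$A\otimes J+P\otimes M^\pm.$$
We allow loops in $A$ and discard the resulting loops of $F^\pm$, which does not change the Laplacians $L^\pm$. The $12\times12$ block indexed by $p,q\in X$, and each of its entries, is *sensitive* if $p$ and $q$ are joined by an odd walk in $P$. Diagonal blocks are not sensitive.

**Lemma 1.** *Let $\xi\ne0$ be real.*

(a) *The matrices $e^{\xi L^+}$ and $e^{\xi L^-}$ agree outside the sensitive blocks.*

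(b) *In every row of every sensitive block, both the maximum and the minimum change strictly from $e^{\xi L^+}$ to $e^{\xi L^-}$. The direction of change depends only on the sign of $\xi$.*

(c) *Obtain $G^\pm$ from $F^\pm$ by the same sequence of complements, cones and additions of isolated vertices. If an equivariant pre-coloring gives each vertex the same color in $G^+$ as in $G^-$, then 1-WL with this pre-coloring does not distinguish them.*

*Proof.* Let $D$ be the diagonal matrix of row sums of $12A+6P$, and put $L_0=D-12A-6P$. With $(\theta_1,\theta_2,\theta_3)=(3,2,-1)$,
$$L^\pm=L_0\otimes E_0+\sum_{r=1}^3(D\mp\theta_rP)\otimes E_r.\tag{3}$$
Fix $p,q$ and let $f(\theta)=\exp(\xi D+|\xi|\theta P)(p,q)$. Add a multiple of $I$ to make $\xi D$ nonnegative, and expand the exponential. The coefficient of $\theta^j$ in $f$ is positive if $P$ has a walk of length $j$ from $p$ to $q$, and is zero otherwise. For a block that is not sensitive, $f$ is even. This gives (a).

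For a sensitive block, $f$ is odd, and it is strictly increasing and strictly convex on $(0,\infty)$. The two blocks equal a common multiple of $J$ plus $\mp\operatorname{sgn}(\xi)\Delta$, where
$$\Delta=f_3E_1+f_2E_2-f_1E_3,\qquad f_j=f(j).$$
Each row of $12\Delta$ takes the values
$$2f_3+3f_2-6f_1,\quad 2f_3-f_2+2f_1,\quad -f_3+3f_2+3f_1,\quad -f_3-f_2-f_1.$$
The last is the smallest. Its sum with the second is $f_3-2f_2+f_1>0$. So the maximum and the minimum of a row of $\Delta$ have positive sum, and both decrease strictly when $\Delta$ is negated. This gives (b).

For (c), the group $S_3\times S_4$ acts by automorphisms on both graphs, transitively on each set $\{p\}\times\Omega$. The pre-coloring is therefore constant on these sets. Together with the added vertices as singletons, they form an equitable partition with the same neighbor counts in both graphs. By induction, every round of 1-WL gives each part one color, the same in both graphs. ∎

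### A.1 Theorem 1 proof

We have $H_t(u,v)=\sum_\lambda e^{-\lambda t}\Pi_\lambda(u,v)$, where $\Pi_\lambda$ is the eigenprojection of $L$ for $\lambda$. The eigenvalues and the projection entries are algebraic. If two heat kernel entries, from any two graphs, agree at $t_0$, then their coefficients agree by Lindemann–Weierstrass. They therefore agree at all times. Apply this to the diagonal entries, or to the pairs in a value-preserving bijection between two rows. ∎

### A.2 Theorem 2 proof

**Step 1: a matrix with a short time window.** The implied constants in the next lemma are absolute.

**Lemma 2.** *Let $k\ge7$ and $0<t_0\le k$. There are*

- *a symmetric matrix $B$ of order $O(k)$, with even integer entries and absolute row sums $O(k/t_0)$,*
- *indices $s\ne w$ with $B(s,w)=0$, and*
- *a positive number $\rho=O(k/t_0)$,*

*such that $W_t=e^{12tB}$ and $\eta_t=e^{-\rho t}/10$ satisfy the following. Call $t$ masked if $|W_t(s,b)|\ge|W_t(s,w)|+\eta_t$ for some $b$.*

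(a) *For all $t>0$, we have $W_t(w,w)\ge|W_t(s,w)|+\eta_t$.*

(b) *If $t>0$ is not masked, then $|t-t_0|<2^{-k}$ and $W_t(s,w)\ge\eta_t$.*

(c) *For all $b\ne w$, we have $W_{t_0}(s,w)\ge|W_{t_0}(s,b)|+\eta_{t_0}$.*

*Proof.* Put
$$\delta=2^{-k},\quad m=1000k,\quad x=96t,\quad x_0=96t_0,$$
$$\gamma=\lceil3m/x_0\rceil,\quad \Lambda=40000(\gamma+1),\quad x_1=\frac m{1600(\gamma+1)},\quad \rho=\frac{288m}{x_1}.$$
Then $x_1<x_0$, and $\gamma,\Lambda,\rho$ are $O(k/t_0)$.

*Encoding a number.* Let $c=\sum_{j=1}^mb_j2^{-j}\le\delta$ with $b_j\in\{0,1\}$. Let $S$ be the matrix of the $2m$ linear forms
$$4y_j-y_{j-1},\qquad 2z_j-z_{j-1}-b_jy_j\qquad(1\le j\le m)$$
in the variables $y_0,\dots,y_m,z_1,\dots,z_m$, with $z_0=0$. Its kernel is spanned by the vector $\phi$ with
$$\phi(y_j)=4^{-j},\qquad \phi(z_j)=2^{-j-1}\sum_{l\le j}b_l2^{-l}.$$
We call $y_0$ the *head* and $z_m$ the *port*. The head entry is 1, all other entries lie in $[0,1/4]$, and the port entry is $2^{-m-1}c$. With $\nu=\sum_{j=0}^m16^{-j}$, we have
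$$\nu\le\|\phi\|^2\le\nu e^\delta<2.$$

Deleting the head column of $S$ leaves a square matrix whose quadratic form is at least
$$3\|y\|^2+\|z\|^2-\|y\|\|z\|\ge\tfrac12(\|y\|^2+\|z\|^2).$$
Hence $SS^\top\succeq I/4$, and for $\xi\ge0$,
$$\big\|e^{-\xi S^\top S}-\phi\phi^\top/\|\phi\|^2\big\|\le e^{-\xi/4}.\tag{4}$$

The absolute row sums of $S^\top S$ are at most 30. Each form involves only the subscripts $j-1$ and $j$, so $(S^\top S)^l(z_m,y_0)=0$ for $l<m$. It follows that
$$\big|e^{-\xi S^\top S}(z_m,y_0)\big|\le2e^{-m/800}\qquad(\xi\ge0).\tag{5}$$
Indeed, for $\xi\le m/200$ the left side is at most $\sum_{l\ge m}(30\xi)^l/l!\le e^{-m+30e\xi}\le e^{-m/2}$. For larger $\xi$, use (4).

*The matrix.* Round the numbers
$$\delta e^{-10\delta},\qquad \delta e^{-x_0},\qquad \delta e^{-2x_0-10\delta}$$
down to multiples $c_0,c_1,c_2$ of $2^{-m}$. Since $2^{-m}\le\delta^2e^{-2x_0-2}$, the results are positive and each logarithm drops by at most $\delta$. Let $S_i,\phi_i$ encode $c_i$, and set
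$$B_0=\Big(\bigoplus_{i=0}^2\big((\gamma+i)I-\Lambda S_i^\top S_i\big)\Big)\oplus(0).$$
Let $w$ be the head of block 1. Let $s$ be the last coordinate, which we count as a fourth port.

Let $Z$ act as $J/2-I$ on the four ports and as the identity elsewhere. It is symmetric and orthogonal. The matrix $B=8ZB_0Z$ has the required order, entries and row sums, and $B(s,w)=0$. Moreover $W_t=Ze^{xB_0}Z$.

*Part (a) and early times.* By (5) and the spectral decomposition,
$$|W_t(s,w)|\le e^{(\gamma+1)x-m/800},\qquad W_t(w,w)\ge\tfrac12e^{(\gamma+1)x},\qquad W_t(s,s)\ge\tfrac14.$$
This proves (a). If $x\le x_1$, then $|W_t(s,w)|\le e^{-m/1600}<1/10$, so $t$ is masked by $b=s$.

*Later times.* Let $x\ge x_1$, so that $\eta_t\le e^{-3m}$. Put
$$g_i=e^{(\gamma+i)x}\,2^{-m-2}c_i/\|\phi_i\|^2\ \ge\ 2^{-2m-3}.$$
By (4), up to an error of $e^{(\gamma+2-\Lambda/4)x}\le e^{-5m}$ in each entry, row $s$ of $W_t$ is:

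- equal to $g_i$ at the head of block $i$;
- in $[0,g_i/4]$ at the other non-port coordinates of that block;
- at most $(1+\max_ig_i)/4$ in absolute value at the ports.

For $i=0,2$, the choice of the $c_i$ gives
$$\big|\log(g_i/g_1)-(i-1)(x-x_0)+10\delta\big|\le2\delta.$$
If $|t-t_0|\ge\delta$, then $|x-x_0|\ge96\delta$, so one of $g_0,g_2$ is at least $(1+\delta)g_1$. At $t=t_0$ we have $g_1\ge e^{3m}2^{-2m-3}\ge1$, and every other value in the list is at most $e^{-8\delta}g_1\le(1-\delta)g_1$.

Finally, $\delta g_1\ge2^{-3m}\ge2e^{-5m}+\eta_t$. These margins survive the errors, and $W_t(s,w)\ge\eta_t$ throughout this range. This proves (b) and (c). ∎

**Step 2: from the matrix to graphs.** From here on, constants may depend on $\tau$. Choose an integer $K=O(k/t_0)$ that is at least $2$, at least $\rho$, at least every absolute row sum of $B$, and so large that
$$240Ke^{-48Kt}<\eta_t/2\qquad(t\ge\tau).\tag{6}$$
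Fix $\varepsilon\in\{1,-1\}$. The *chosen extreme* of a row is its off-diagonal maximum if $\varepsilon=1$, and its off-diagonal minimum if $\varepsilon=-1$.

Put $N=10K$. For every index $a$ of $B$, take two sets $X_a^+,X_a^-$ of size $N$, and let $X$ be the disjoint union of all these sets. Write $r_a=\sum_{b\ne a}|B(a,b)|$. Let $\iota_a=1$ for $a\in\{s,w\}$, and $\iota_a=0$ otherwise. Add the following edges, for both signs $\sigma$.

1. For each pair $a\ne b$ with $B(a,b)\ne0$, add an ordinary $|B(a,b)|$-regular bipartite graph between $X_a^\sigma$ and $X_b^{-\sigma\operatorname{sgn}B(a,b)}$.
2. Add a special cycle of length $2N$ alternating between $X_s^\sigma$ and $X_w^{\varepsilon\sigma}$. Add an ordinary perfect matching between $X_s^\sigma$ and $X_w^{-\varepsilon\sigma}$.
3. Between $X_a^+$ and $X_a^-$, add one ordinary regular bipartite graph of degree
$$d_a=N-K-\tfrac12\big(r_a-B(a,a)\big)-\iota_a.$$
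This is an integer in $[0,N]$.

Let $F^\pm$ be the twisted pair. It has $g=O(k^2/t_0)$ vertices. Its sensitive blocks are exactly those between $X_s^\sigma$ and $X_w^{\varepsilon\sigma}$.

Let $\chi_a$ be $1$ on $X_a^+$, $-1$ on $X_a^-$ and $0$ elsewhere. The span of these vectors is invariant under $L_0$. In this basis, the off-diagonal entries of $L_0$ are $12B(a,b)$, because the two contributions of item 2 cancel. The diagonal entries are
$$24d_a+12r_a+24\iota_a=216K+12B(a,a).$$
So $L_0$ acts on this span as $216K\,I+12B$.

On the orthogonal complement, the Rayleigh quotient of item 3 is at most $12N$, by comparison with complete bipartite graphs. Items 1 and 2 contribute at most twice their maximum weighted degree, hence at most $2(12K+24)$. The total is at most $168K$. The matrices $D\mp\theta_rP$ in (3) also have norm at most $12N+12K+30\le168K$.

Each $\chi_a\otimes\mathbf1$ has squared norm $240K$. For $u\in X_a^\sigma\times\Omega$, $v\in X_b^{\sigma'}\times\Omega$ and $t\ge\tau$, inequality (6) now gives
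$$\big|240Ke^{-216Kt}\,e^{tL^\pm}(u,v)-\sigma\sigma'W_t(a,b)\big|<\eta_t/2.\tag{7}$$
Sensitive entries have main term $\varepsilon W_t(s,w)$. We compare them with the other off-diagonal entries in their rows.

- A row belonging to $w$ has non-sensitive entries with both main terms $\pm W_t(w,w)$. By Lemma 2(a), neither extreme is sensitive.
- At a masked time, a row belonging to $s$ has non-sensitive entries with both main terms $\pm W_t(s,b)$, where $b$ is the masking index. Again neither extreme is sensitive.
- At any other time, $W_t(s,w)\ge\eta_t$. A row belonging to $s$ has non-sensitive entries with main term $-\varepsilon W_t(s,w)$. So the extreme opposite to the chosen one is not sensitive.
- At $t_0$, the chosen extreme of a row belonging to $s$ is sensitive in both graphs, by Lemma 2(c).

By Lemma 1, the matrices $e^{tL^\pm}$ have the following property for $t\ge\tau$.

**(∗)** The opposite extreme agrees in every row. The chosen extreme agrees in every row when $|t-t_0|\ge2^{-k}$. At $t_0$ it changes in some rows, always in the same direction, so its histograms differ.

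The comparisons also show that every row with sensitive entries has a negative minimum and a positive maximum.

**Step 3: choosing the level.** Add isolated vertices to $F^\pm$ to reach $n_1\ge2g$ vertices. This only inserts zeros into the old rows of $e^{tL^\pm}$, so (∗) still holds. In every row, all ranks from $g$ to $n_1-g$ now hold the value zero.

Let $G_1^\pm$ be the complements of these graphs, which are connected. By (1), their heat kernels satisfy (∗). They also agree at all times on the diagonal and at the ranks from $g$ to $n_1-g$.

Choosing $C$ large makes both $n$ and $n/g$ as large as we need.

*Case $\alpha\in\{0,1\}$.* Take $n_1=n$ and $G^\pm=G_1^\pm$, with level $\alpha$ as the chosen extreme. Every level in $Q\cap(0,1)$ has rank between $g$ and $n-g$, as required.

*Case $0<\alpha<1$.* Choose the minimum. Put $r=1+\lfloor\alpha(n-2)\rfloor$ and $n_1=n-r+1$. Add $r-2\ge1$ isolated vertices to $G_1^\pm$, and let $G^\pm$ be the cones over the results. They are connected and have $n$ vertices.

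The eigenvalues of $L^\pm$ are at most $g$. By (1), for $t\ge\tau$ and large $n_1$, every heat kernel entry of $G_1^\pm$ is at least
$$\frac1{n_1}-e^{-(n_1-g)t}>\frac1{n_1+1}>\mu_t.$$
Consider the sorted row in $G^\pm$ of a vertex of $G_1^\pm$. Up to the affine map in (2), it consists of $r-2$ zeros, then $\mu_t$, and then its old sorted row. Thus level $\alpha$ selects the old minimum.

A smaller level of $Q$ selects $0$ or $\mu_t$. A level of $Q$ in $(\alpha,1)$ selects an old rank between $g$ and $n_1-g$. Level 1 selects the old maximum. The rows of the added vertices agree in the two graphs.

In both cases, the histograms of $q_{t_0,\alpha}$ differ, while all the features listed in the theorem agree vertex by vertex. Lemma 1(c) completes the proof. ∎

### A.3 Theorem 3 proof

If $T\times Q\subseteq T'\times Q'$, then by Theorem 1 the pre-coloring for $(T',Q')$ refines the one for $(T,Q)$.

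Otherwise choose $(t_0,\alpha)\in(T\times Q)\setminus(T'\times Q')$. Let $\tau=\min(T\cup T')$. Choose $k\ge\max(7,t_0)$ so that every element of $T'\setminus\{t_0\}$ is at distance at least $2^{-k}$ from $t_0$. Theorem 2, applied with the set $Q'$, gives a pair that $\mathrm{SWL}(T,Q)$ distinguishes and $\mathrm{SWL}(T',Q')$ does not. ∎

### A.4 Theorem 4 proof

Take $C$ from Theorem 2, let $n$ be large, and put $k=\lfloor n/(2C)\rfloor$. That theorem applies to every $t_0\in[k/2,k]$. Hence $T$ must come within $2^{-k}$ of every point of this interval, and $|T|\ge k2^{k-2}$. Likewise, adding the multiples of $2^{-k}$ in this interval one at a time strictly increases the expressive power at each step.

For the fixed interval, put $k=\lfloor\sqrt{n\tau/C}\rfloor$. For large $n$, Theorem 2 applies to every $t_0\in[\tau,\tau']$. Hence $|T|\ge(\tau'-\tau)2^{k-1}$. ∎

### A.5 Theorem 5 proof

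Put $n'=n-1$. For the positive multiples $a$ of 24 with $2a\le n'$, the intervals
$$[n'-a-11,\ n'-a+12]$$
are disjoint. There are $\lfloor n'/48\rfloor$ of them, so we can fix one that avoids $R$.

Take two cliques $C_1,C_2$ of size $a$, with 12-element subsets $U\subset C_1$ and $V\subset C_2$. Join $U$ to $V$ according to $M^\pm$. This is a twisted pair with one special edge, and its sensitive entries are those between $U$ and $V$. Each graph has an automorphism exchanging the cliques, so it suffices to study a row of a vertex of $U$.

In either graph, let $x(t)$ be this row, so that $\dot x=-Lx$. By symmetry it has a common value $y_1$ on $C_1\setminus U$ and a common value $y_2$ on $C_2\setminus V$. We claim that
$$x_v\ge y_2\quad(v\in U\cup V),\qquad x_v\le y_1\quad(v\in V).\tag{8}$$
We use a standard fact three times. A solution of $\dot z=Wz+r(t)$ stays nonnegative if $z(0)$, $r(t)$ and the off-diagonal entries of $W$ are nonnegative. This holds because $e^{tW}$ is then nonnegative.

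Write $x(U)$ for the sum of $x$ over $U$, and $\sim$ for adjacency between $U$ and $V$. Put
$$d=y_1-y_2,\qquad f=x(U)-x(V),\qquad \Sigma=x(C_1)-x(C_2)=(a-12)d+f.$$
The heat equation gives
$$\dot d=-12d+f,\qquad \dot f=12(a-12)d-af,$$
with $d(0)=0$ and $f(0)=1$. So $d,f,\Sigma\ge0$.

Next, $p_v=x_v-y_2$ satisfies
$$\dot p_v=-(a+6)p_v+\sum_{u\sim v}p_u+\mathbf1_{v\in U}\,\Sigma\qquad(v\in U\cup V).$$
Hence $p\ge0$.

Finally, for $v\in V$ let $z_v=y_1-x_v$. Since $\Sigma=(a-24)d+p(U)+z(V)$,
$$\begin{aligned}\dot z_v&=\Sigma-az_v-\sum_{u\sim v}(p_u-p_v)\\&=-az_v+z(V)+(a-24)d+\sum_{u\in U,\ u\not\sim v}p_u+6p_v.\end{aligned}$$
As $a\ge24$ and $z(0)=0$, we get $z\ge0$. This proves (8).

Add $n'-2a$ isolated vertices. By (8), the lowest $n'-a-12$ ranks can be filled with zeros and copies of $y_2$. The highest $a-12$ ranks can also be filled with non-sensitive entries, because there are $a-12$ copies of $y_1$. So the sorted rows of the two graphs agree outside $[n'-a-11,n'-a+11]$.

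Now take cones. By (2), this inserts the same value into both lists, which widens the interval by at most one rank at its upper end. The resulting connected graphs agree on the diagonal and at every rank in $R$, at all times. By Lemma 1(c), the pre-colored test does not distinguish them.

At every $t>0$, the sorted row shared by the 24 vertices of $U\cup V$ differs between the two graphs, by Lemma 1(a) and (b). All other rows agree. Hence the histograms of sorted rows differ. ∎

### A.6 Theorem 6 proof

An algebraic number is *totally real* if all its conjugates are real. These numbers form a field. It contains all Laplacian eigenvalues and does not contain $\sqrt[3]2$.

Let $\mathcal R$ be the ring of finite sums $\sum c_\mu e^{-\mu}$ with $c_\mu$ algebraic and $\mu$ totally real. Every entry $H_1(u,v)$ of every graph lies in $\mathcal R$. The numbers $j\sqrt[3]2+\mu$, with $j$ an integer and $\mu$ totally real, are distinct for distinct pairs $(j,\mu)$. By Lindemann–Weierstrass, no nonzero polynomial over $\mathcal R$ vanishes at $\zeta$.

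The value of $\prod_{v\ne u}(X+H_1(u,v))$ at $X=\zeta$ therefore determines this polynomial, and hence the sorted row at time 1. Theorem 1 extends this, and the diagonal entry, to all times. So the pre-coloring refines that of every $\mathrm{SWL}(T,Q)$.

For finite $T$ and $Q$, apply Theorem 2 with any level, any positive $t_0\notin T$, $\tau=\min(T\cup\{t_0\})$ and large $k$. The resulting pair is distinguished by the two-entry pre-coloring and not by $\mathrm{SWL}(T,Q)$. ∎
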